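\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\maxthru}{\textsc{MaxThroughput}}
\newcommand{\mincost}{\textsc{MinCost}}
\newcommand{\oldest}{\textsc{OldestFirst}}
\newcommand{\kofn}{$k$-of-$n$}

\title{Max-Throughput for Conservative $k$-of-$n$ and Matroid Testing\\ Without Knowing the Probabilities or the Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Items undergo $n$ independent binary tests, each performed by its own rate-limited processor. Known algorithms for maximizing throughput compute a routing from the pass probabilities and the rates. We analyze a rule that uses neither: a free processor takes the oldest available item that still needs its test. We prove that this rule attains the maximum throughput for conservative \kofn{} testing, and for its generalization to any matroid. With fixed test durations and generic rates, it finishes $N$ waiting items within a constant of the best possible expected time; the constant depends on the instance but not on $N$.

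For an arbitrary testing problem, we determine the exact fraction of the maximum throughput that the rule guarantees over all rates and asynchronous timings, and we characterize when this fraction is $1$. For irreducible problems, it is $1$ for all probabilities exactly when the problem comes from a matroid, up to negating tests. For standard \kofn{} testing, the fraction is always at least $1/2-1/e$.
\end{abstract}

\section{Introduction}

In \kofn{} testing, an item is rejected if it fails at least $k$ of $n$ tests. Test $i$ is passed with probability $p_i$, independently of the others, and the tests on an item are performed one at a time. In the {\em standard} variant, testing stops as soon as the verdict is known. In the {\em conservative} variant, introduced by Hellerstein, \"Ozkan and Sellie~\cite{HOS}, it stops only at the $k$th failure or after the last test, so all defects of an accepted item are found. The case $k=1$ is the evaluation of a conjunction of filters on a stream of database tuples.

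In the \maxthru\ problem, test $i$ is performed by a processor $O_i$ that can handle $r_i$ items per unit time. A processor that comes late in an item's route is often spared its test, so the choice of routes determines how many items the system can handle. Kodialam~\cite{Kod} and Condon et al.~\cite{CDHW} gave combinatorial algorithms that find an optimal mixture of routes for $k=1$. Hellerstein et al.~\cite{HOS} gave one for conservative testing with any $k$, and solved the standard variant with the ellipsoid method.

These algorithms take the $p_i$ and $r_i$ as input, and they treat items as a fluid that splits exactly according to expectation. In a running system the parameters may be unknown, outcomes fluctuate, and processors compete for the same items. We study such a system under the following rule, which we call \oldest.
\begin{quote}
{\em Whenever a processor is free, it takes the oldest item that still needs its test and is not currently at another processor.}
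\end{quote}
The rule plans no routes and keeps no counters or estimates. It requires only a shared pool of items, each labeled with its outcomes so far. It balances itself because a processor that falls behind meets items that more of the others have already tested, and so it can skip more of them.

\paragraph{Our Results.}
Let $F^*$ be the maximum throughput when all parameters are known.

We show that \oldest\ attains $F^*$ almost surely for conservative \kofn{} testing. The same holds for every {\em matroidal} problem, in which a test can be skipped exactly when it is spanned by the failed tests in some matroid (Theorem~\ref{thm:matroid}). The processors may be asynchronous, provided they have long-run rates. For graphic matroids, the rule thus attains an optimum whose value is \#P-hard to compute.

For matroidal problems with fixed test durations we also prove finite-time bounds, with constants that depend on the instance (Theorem~\ref{thm:finite}). Every schedule needs expected time at least $N/F^*$ for $N$ waiting items. \oldest\ needs $N/F^*+O(\sqrt N)$, and only $N/F^*+O(1)$ when the rates avoid finitely many hyperplanes. In contrast, there are such instances with two processors on which every assignment of routes made in advance loses $\Omega(\sqrt N)$. If items arrive at regular intervals, at rate $(1-\varepsilon)F^*$, their expected delay under \oldest\ is $O(1/\varepsilon)$.

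We then determine how far the optimality extends. For any function of the test outcomes, Theorem~\ref{thm:eff} gives the exact fraction of $F^*$ that \oldest\ guarantees over all rates and timings. Here a timing may depend on earlier outcomes. The fraction is $1$ if and only if a local balance condition holds (Theorem~\ref{thm:balance}). Call a problem irreducible if the relation ``test $i$ can make test $j$ unnecessary'' is strongly connected. An irreducible problem has fraction $1$ for all probabilities if and only if it is matroidal after negating some tests (Theorem~\ref{thm:converse}).

This gives a precise form to the difference between the two variants that was observed in~\cite{HOS}. For standard \kofn{} testing with $1<k<n$, the fraction is $1$ only when all $p_i$ are equal. It is always at least $1/2-1/e$, and its infimum over all instances is at most $1/3$ (Theorem~\ref{thm:standard}). We leave the exact infimum open.

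\section{Related Work}

Deshpande and Hellerstein~\cite{DH} studied \maxthru\ with precedence constraints. Liu et al.~\cite{LPRY} derived approximation algorithms for it from algorithms for the \mincost\ problem, in which the expected cost of testing one item is minimized. Hellerstein and Lidbetter~\cite{HL} solved a game over polymatroids that includes the case $k=1$. All of these compute a solution from known parameters. Learning unknown probabilities is studied for the \mincost\ \kofn{} problem in~\cite{SB}. See~\cite{HPS} for a \mincost\ problem on matroids, and~\cite{Unl} for a survey. Our starting point is the observation in~\cite{HOS} that every conservative strategy sees the same number of failures, together with the Saturated Suffix Lemma of~\cite{CDHW,HOS}.

Avnur and J.~Hellerstein~\cite{AH} proposed routing tuples adaptively, in their {\em eddies} architecture. Backpressure policies~\cite{TE} maximize throughput in general networks; applied directly here, they would use the probabilities and keep a queue for each partial assignment of outcomes. Bramson~\cite{Bra} proved stability of service in order of system arrival when the routing is given. In our setting the service order also creates the routing.

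Section~\ref{sec:general} adapts ideas from the analysis of longest-queue-first scheduling. The fluid argument follows Dimakis and Walrand~\cite{DW}, and our efficiency parameter is an analogue of the local-pooling factor of Joo, Lin and Shroff~\cite{JLS}. Ordering by accumulated load or debt also underlies greedy tree packing~\cite{Tho} and the wireless scheduling rules of Hou, Borkar and Kumar~\cite{HBK}. Lemma~\ref{lem:barrier} bounds the load of all subsets at once, an idea used for load balancing by Anshelevich, Kempe and Kleinberg~\cite{AKK}.

\section{Problem Definitions}

Let $V=\{1,\ldots,n\}$ be the set of tests. An item is a vector $x\in\{0,1\}^n$ with independent coordinates, where $\Pr[x_i=1]=p_i\in(0,1)$. Put $q_i=1-p_i$, and let $Z=\{i:x_i=0\}$ be the set of tests that the item would fail. A {\em testing problem} is a function $f$ on $\{0,1\}^n$, with any range, that depends on every variable. The task is to determine $f(x)$ for each item.

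A {\em record} $\sigma$ assigns outcomes to some of the tests, and $f_\sigma$ denotes $f$ with these outcomes substituted. Test $i$ is {\em needed} at $\sigma$ if $f_\sigma$ depends on $x_i$, and is {\em settled} otherwise. Thus a settled test is either done or unnecessary. A settled test stays settled when the record grows, and assigning a value to an unnecessary test does not change $f_\sigma$. A {\em strategy} adaptively performs needed tests until none is left. Nothing is lost by forbidding unnecessary tests, since their outcomes can be simulated by coin tosses.

We call $f$ {\em matroidal} if there is a matroid on $V$ such that an unassigned test is needed exactly when it is not spanned by the failed tests in the record. An example is $f(x)=\cl(Z)$, the closure of $Z$ in a matroid without loops. For the uniform matroid of rank $k$, this is conservative \kofn{} testing. For a graphic matroid, it is the problem of finding the connected components of a random subgraph. Standard \kofn{} testing is the problem in which $f(x)$ indicates whether $|Z|<k$.

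\subsection{The \maxthru\ problem}

Let $g(T,i)$ be the probability that strategy $T$ performs test $i$. A {\em routing} assigns a flow $z_T\ge0$ to each strategy, subject to $\sum_T g(T,i)z_T\le r_i$ for all $i$. Its throughput is $\sum_Tz_T$, and $F^*$ is the largest throughput of a routing. As in~\cite{HOS}, the conservative and standard \kofn{} cases are called the \textsf{CMT}$(k)$ and \textsf{SMT}$(k)$ problems. For a cost vector $c\ge0$, let $C(c)=\min_T\sum_ic_i\,g(T,i)$. By LP duality,
\begin{equation}\label{eq:dual}
\frac1{F^*}=\max_{c\ge0,\ c\ne0}\frac{C(c)}{c\cdot r}.
\end{equation}

Let $A\subseteq V$ be nonempty. A strategy is {\em $A$-last} if it starts no test of $A$ until all tests outside $A$ are settled. We use the same word for an item that happens to be tested in this way. Once the tests outside $A$ are settled, the remaining function is $f$ with $(x_j)_{j\notin A}$ substituted, whatever order was used.

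Suppose $c$ is supported on $A$. Then $C(c)$ is attained by an $A$-last strategy, since the free tests may be done first. Let $\overline C_A(c)$ be the {\em largest} expected cost of an $A$-last strategy. We define the {\em efficiency}
\[
\eta(f,p)=\min_{A\neq\emptyset}\ \max_{c}\ \frac{C(c)}{\overline C_A(c)}\ \in(0,1],
\]
where $c$ ranges over the nonzero nonnegative vectors supported on $A$.

\subsection{Schedules and timings}

Items $1,2,\ldots$ are independent. Item $m$ is released into a common pool at time $a_m$, where $0\le a_1\le a_2\le\cdots$ and $a_m/m\to1/\lambda$ for some $\lambda\in(0,\infty]$. The system is {\em backlogged} if all $a_m$ are $0$.

A processor works in {\em cycles}. In one cycle it takes an item, holds it for a positive time, returns it with the outcome added to its record, and possibly rests. An item is held by at most one processor at a time, and tests are not preempted. Between cycles a processor is free. Under \oldest, a free processor at once takes the lowest-numbered released item that needs its test and is not being held. If there is none, it waits. Simultaneous requests are served in any order.

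A {\em timing with rates $r$} determines the holding and resting times so that, almost surely, the first $l$ cycles of $O_i$ have total length $l/r_i+o(l)$. A timing or a schedule may be random and may depend on the past, but not on outcomes of tests that have not been started. The timing is {\em regular} if test $i$ always takes exactly $1/r_i$ and there are no rests.

Let $S_N$ be the time at which the first $N$ items have all their tests settled. The throughput of a schedule is $\liminf N/S_N$.

\section{The Throughput of \oldest}\label{sec:general}

We first show that \oldest\ sends each item to the processors approximately in increasing order of their accumulated work. Let $s_i(m)$ be the length of the cycle that $O_i$ spends on item $m$, or $0$ if it never tests that item. Let $L_i(m)$ be the number of items among the first $m$ that it tests. Define $T_i(0)=0$ and
\begin{equation}\label{eq:T}
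T_i(m)=\max\{T_i(m-1),a_m\}+s_i(m)=\max_{1\le l\le m}\Big(a_l+\sum_{u=l}^ms_i(u)\Big).
\end{equation}

\begin{lem}\label{lem:timing}
Under \oldest, every $S_N$ is finite almost surely. Let $d$ be the length of the longest cycle begun by time $S_N$, and let $m\le N$.
\begin{enumerate}
\item[(a)] If item $m$ needs test $i$ at time $t$, then $t\le T_i(m)+3nd$.
\item[(b)] If $O_i$ takes item $m$ at time $t$, then $t\ge T_i(m)-nd$.
\item[(c)] Almost surely, $d=o(N)$ and $\sum_{u\le m}s_i(u)=L_i(m)/r_i+o(N)$, uniformly in $m\le N$.
\end{enumerate}
In particular, if $T_i(m)>T_j(m)+4nd$, then $O_i$ does not take item $m$ until test $j$ is settled on it.
\end{lem}

\begin{proof}
Let $d(t)$ be the length of the longest cycle begun by time $t$. The rate condition gives $d(t)=o(t)$.

For (a), assume $t\ge a_m$, since otherwise there is nothing to prove. Let $t_0\le a_m$ be the earliest time such that $O_i$ does not wait during $[t_0,a_m)$, and let $l\le m$ be the first item with $a_l\ge t_0$. Any item before $l$ that $O_i$ takes from time $t_0$ on was held by another processor just before $t_0$. There are at most $n-1$ such items.

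The rest of $[t_0,t]$ consists of cycles on items $l,\ldots,m$, and of times after $a_m$ at which $O_i$ waits or is in a cycle on an item later than $m$. Each time of the latter kind is at most $d(t)$ after a moment at which another processor held item $m$. That item is held by others at most $n-1$ times, so these times have total length at most $2(n-1)d(t)$. Hence
\[
t\le t_0+\sum_{u=l}^ms_i(u)+3n\,d(t)\le T_i(m)+3n\,d(t).
\]
Since $d(t)=o(t)$, every item is eventually finished, and (a) follows.

When $O_i$ takes an item, each older item that it will test later is being held by another processor, so there are at most $n-1$ of them. In (b), therefore, for each $l\le m$ all but at most $n$ of the cycles of $O_i$ on items $l,\ldots,m$ lie in $[a_l,t]$. Now (b) follows from~\eqref{eq:T}.

The same observation shows that the cycles of $O_i$ on items $1,\ldots,m$ form an initial segment of its cycles, together with at most $n-1$ others. So $\sum_{u\le m}s_i(u)=L_i(m)/r_i+o(N)+O(d)$. With (a), this gives $S_N\le O(N)+O(d(S_N))$. Thus $S_N=O(N)$ and $d=o(N)$, which proves (c).
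\end{proof}

Next we bound the random fluctuations. Some care is needed, because the tests performed on an item can depend on the outcomes of later items. A {\em noise sequence} $\xi(1),\xi(2),\ldots$ is one in which $\xi(m)$ is a sum of uniformly bounded terms of two kinds. There is one term for each test performed on item $m$; it is determined by the record and the outcome, and has mean zero given the record. There may also be one term that is a fixed mean-zero function of the item's vector $x$.

Given a fixed finite family of noise sequences, let $\nu_N(t)$ be the maximum of $|\sum_{m\in I}\xi(m)|$ over the family and over all intervals of items $I\subseteq(N-t,N]$. Put $\nu_N=\nu_N(N)$.

\begin{lem}\label{lem:noise}
Uniformly in $N$, we have $\E[\nu_N(t)^4]=O(t^2)$ for integers $t\ge0$, and $\E[\max_t(\nu_N(t)-\delta t)]=O(1/\delta)$ for $0<\delta\le1$. Almost surely, $\nu_N=o(N)$.
\end{lem}

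\begin{proof}
Fix $I$. Its terms of the first kind, listed in the order in which the tests start, form a martingale difference sequence of length at most $n|I|$. Its terms of the second kind are independent. By the Azuma--Hoeffding inequality, the sum over $I$ has fourth moment $O(|I|^2)$.

Every interval in $(N-t,N]$ is a disjoint union of dyadic blocks, at most two of each length $2^j\le t$. There are at most $t/2^j$ blocks of length $2^j$, so the largest of their absolute sums has $L^4$ norm $O((t2^j)^{1/4})$. Summing over $j$ gives $O(\sqrt t)$, which is the first claim. The last claim follows from Markov's inequality and the Borel--Cantelli lemma.

For the second claim, let $t_j=2^j\lceil\delta^{-2}\rceil$. The maximum is at most $\nu_N(t_0)+\sum_{j\ge0}(\nu_N(t_{j+1})-\delta t_j)^+$. The first term has mean $O(1/\delta)$. Since $(v-a)^+\le v^4/a^3$ for $a>0$, the $j$th summand has mean $O(2^{-j}/\delta)$.
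\end{proof}

\begin{lem}\label{lem:fluid}
For each nonempty $A$, fix a nonzero vector $c^A\ge0$ supported on $A$, and let $\theta=\max_A\overline C_A(c^A)/(c^A\cdot r)$. Under \oldest, almost surely,
\[
\max\{1/\lambda,1/F^*\}\le\liminf S_N/N\le\limsup S_N/N\le\max\{1/\lambda,\theta\}.
\]
The first inequality holds for every schedule.
\end{lem}

\begin{proof}
Let $J(\sigma)$ be the largest expected cost, under $c^A$, of an $A$-last continuation from record $\sigma$. If such a continuation may perform test $i$, leading to the random record $\sigma'$, then $c_i^A+\E J(\sigma')\le J(\sigma)$. Attach the term $J(\sigma')-\E J(\sigma')$ to every test performed on every item. This defines a noise sequence $\xi$. By telescoping, the cost of an $A$-last item $m$ is at most $\overline C_A(c^A)+\xi(m)$.

Likewise, let $c$ attain the maximum in~\eqref{eq:dual}. Using the smallest expected cost of a continuation in place of $J$, we find that every item costs at least $C(c)$ plus a noise term. Hence $\sum_ic_iL_i(N)\ge NC(c)-o(N)$. Since $L_i(N)\le r_iS_N+o(S_N)$ and $S_N\ge a_N$, the first inequality follows.

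For the last inequality, fix a sample path on which the almost sure conclusions of Lemmas~\ref{lem:timing} and~\ref{lem:noise} hold. For $l\le m\le N$ we have $0\le T_i(m)-T_i(l)\le(1/\lambda+1/r_i)(m-l)+o(N)$. So every sequence $N\to\infty$ has a subsequence along which each function $v\mapsto T_i(\lfloor Nv\rfloor)/N$ converges uniformly on $[0,1]$ to a Lipschitz function $\tau_i$. Let $\tau=\max_i\tau_i$. By Lemma~\ref{lem:timing}(a), it suffices to show that $\tau(1)\le\max\{1/\lambda,\theta\}$.

Take $v\in(0,1)$ such that $\tau(v)>v/\lambda$ and such that $\tau$ and all $\tau_i$ are differentiable at $v$. Let $A=\{i:\tau_i(v)=\tau(v)\}$. For $i\in A$ the function $\tau-\tau_i$ has a minimum at $v$, so $\tau_i'(v)=\tau'(v)$. Let $h>0$ be small, let $N$ be large, and consider an item $m\in(Nv,N(v+h)]$. For $i\in A$ and $j\notin A$, the value $T_i(m)$ exceeds both $a_m$ and $T_j(m)$ by a constant multiple of $N$. Since $d=o(N)$, the item is $A$-last, and $T_i(m)=T_i(m-1)+s_i(m)$ for $i\in A$. Summing the costs of these items and using Lemma~\ref{lem:timing}(c), we get
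\[
\sum_{i\in A}c^A_ir_i\big(\tau_i(v+h)-\tau_i(v)\big)\le h\,\overline C_A(c^A).
\]
Thus $\tau'(v)\le\theta$. Finally, let $v_0$ be the last point of $[0,1]$ with $\tau(v_0)\le v_0/\lambda$. Then $\tau(1)\le v_0/\lambda+(1-v_0)\theta$.
\end{proof}

\begin{thm}\label{thm:eff}
Let $f$ be any testing problem, and let $\eta=\eta(f,p)$. For all rates and timings, the throughput of \oldest\ is almost surely at least $\min\{\lambda,\eta F^*\}$. There are rates and a timing for which its throughput in the backlogged system is almost surely equal to $\eta F^*$.
\end{thm}

\begin{proof}
In Lemma~\ref{lem:fluid}, choose each $c^A$ so that $\overline C_A(c^A)\le C(c^A)/\eta$. Then $\theta\le1/(\eta F^*)$ by~\eqref{eq:dual}, which proves the first statement.

For the second, let $A$ attain the minimum in the definition of $\eta$. The maximum of $C(c)-\eta\overline C_A(c)$ over probability vectors $c$ on $A$ is $0$. By the minimax theorem, there are two mixtures of $A$-last strategies whose probabilities $g_i$ and $g_i'$ of performing test $i$ satisfy $g_i'\le\eta g_i$ for all $i\in A$. Each $g_i$ is positive, because $f$ depends on $x_i$. Set $r_i=g_i$ for $i\in A$, and $r_j=R:=\max\{2n+1,1/\eta\}$ for $j\notin A$. The second mixture can carry $1/\eta$ units of flow, so $\eta F^*\ge1$. It remains to give a timing under which the throughput is $1$.

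Let every holding time be $1/R$, and let the processors outside $A$ never rest. As in the proof of Lemma~\ref{lem:timing}(a), their tests on item $m$ are settled before time $(m+2n)/R\le m$. Each processor in $A$ takes one of the first $n$ items at time $0$, and after every test it rests until it is woken.

Item $m$ is finished during the slot $[m,m+1)$, by waking processors of $A$ that it needs, one at a time. A woken processor takes item $m$, because all older items are finished. For $m\le n$ the processors are woken in any order. For $m>n$ they are woken as prescribed by a continuation drawn from the first mixture, conditioned on the function that remains once the tests outside $A$ are settled. By the law of large numbers, $O_i$ begins $g_it+o(t)$ cycles by time $t$, for $i\in A$, and it never waits. So the timing has rates $r$, and $S_N/N\to1$.
\end{proof}

The condition $\eta=1$ says exactly that the Saturated Suffix Lemma holds for $f$ and $p$: for all rates and all $A$, a routing of $A$-last strategies that saturates the processors in $A$ is optimal. Indeed, if $\overline C_A(c)=C(c)$, such a routing has throughput $(c\cdot r)/C(c)\ge F^*$. If $\eta<1$, the first mixture in the proof is a counterexample.

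\section{The \textsf{CMT}$(k)$ Problem and Matroid Testing}

In this section $f$ is matroidal, with rank function $\rk$. For disjoint $A,B\subseteq V$ define
\[
\rho_{A|B}=\rk(Z\cap(A\cup B))-\rk(Z\cap B),\qquad b(A)=\E[\rho_{A|V\setminus A}].
\]
Put $w_i=q_ir_i$ and $w(A)=\sum_{i\in A}w_i$. Thus $w(A)$ is the rate at which the processors in $A$ find failures when all are busy. Let $X_A$ be the number of failures observed in $A$ on a finished item.

\begin{lem}\label{lem:rank}
We always have $X_A\ge\rho_{A|V\setminus A}$. If no test of $A$ starts until all tests of $B$ are settled, then $X_A\le\rho_{A|B}$.
\end{lem}

\begin{proof}
At the end, the observed failures span $Z$, and those outside $A$ have rank at most $\rk(Z\setminus A)$. This gives the first claim. Once $B$ is settled, the observed failures span $Z\cap B$. Only needed tests are performed, so each failure then observed in $A$ lies outside the span of $Z\cap B$ and the earlier failures in $A$. This gives the second.
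\end{proof}

\begin{thm}\label{thm:matroid}
Let $f$ be matroidal, as in the \textsf{CMT}$(k)$ problem. For all probabilities, rates and timings, \oldest\ satisfies $N/S_N\to\min\{\lambda,F^*\}$ almost surely. Moreover, $\eta(f,p)=1$ and
\begin{equation}\label{eq:cut}
F^*=\min_{A\ne\emptyset}w(A)/b(A).
\end{equation}
\end{thm}

\begin{proof}
Let $c^A_i=q_i$ for $i\in A$. The expected cost of a strategy under $c^A$ is $\E X_A$, so Lemma~\ref{lem:rank} gives $C(c^A)=\overline C_A(c^A)=b(A)$. Hence $\eta=1$. In Lemma~\ref{lem:fluid} we have $\theta=\max_Ab(A)/w(A)$, and $\theta\le1/F^*$ by~\eqref{eq:dual}. That lemma now gives the limit, and for $\lambda=\infty$ it also gives $\theta=1/F^*$.
\end{proof}

For uniform matroids, \eqref{eq:cut} is implicit in~\cite{HOS}. In general it is hard to evaluate. Take a graphic matroid with all $p_i=1/2$, give one edge rate $1$, and give the others rate $2^n$. Then $1/F^*$ is the probability that the other failed edges do not connect the ends of that edge. Computing this probability is \#P-hard~\cite{Val}.

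\subsection{Finite-Time Bounds}

Call a set that attains the minimum in~\eqref{eq:cut} a {\em bottleneck}. Every $b(A)$ with $A\neq\emptyset$ is positive, so a tie between two sets is a nontrivial linear equation in $r$. The bottleneck is therefore unique for all $r$ outside finitely many hyperplanes.

\begin{thm}\label{thm:finite}
Let $f$ be matroidal and the timing regular. The constants below depend on $f$, $p$ and $r$, but not on $N$ or $\varepsilon$.
\begin{enumerate}
\item[(a)] In the backlogged system, every schedule has $\E S_N\ge N/F^*$, and \oldest\ has $\E S_N\le N/F^*+O(\sqrt N)$.
\item[(b)] If, in addition, the bottleneck is unique, then \oldest\ has $\E S_N\le N/F^*+O(1)$.
\item[(c)] If $a_m=m/\lambda$, where $\lambda=(1-\varepsilon)F^*$ and $0<\varepsilon<1$, then \oldest\ has $\E[S_N-a_N]=O(1/\varepsilon)$.
\end{enumerate}
\end{thm}

Lemma~\ref{lem:rank} limits the work of a set of processors only while that set is well behind the others. The set that is behind may change many times, and the errors from these periods must not add up. The following deterministic lemma ensures this.

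Let $P\subseteq V$ be nonempty, and put $W=w(P)$, $\omega=\min_{i\in P}w_i$ and $\Gamma=(W/\omega)^2$. Fix $\Delta\ge0$ and real numbers $u_i(m)$, for $i\in P$ and $0\le m\le N$, with $u_i(0)=0$. Put $U_A(m)=\sum_{i\in A}w_iu_i(m)$. A nonempty set $A\subseteq P$ {\em trails} at $m$ if every $i\in A$ satisfies $u_i(m)>\Delta$ and $u_i(m)>u_j(m)+\Delta$ for all $j\in P\setminus A$.

\begin{lem}\label{lem:barrier}
Let $H,\delta\ge0$. Suppose that, whenever $A$ trails at each of $l+1,\ldots,m$,
\[
U_A(m)-U_A(l)+\Gamma\delta(m-l)\le H+\delta(N-l).
\]
Then $u_i(N)\le2W(H+W\Delta)/\omega^2$ for all $i\in P$.
\end{lem}

\begin{proof}
Take any $R>H+W\Delta$. Put $R(m)=R+\delta(N-m)$ and $\phi(A)=w(A)(2W-w(A))/\omega^2$, so that $0\le\phi\le\Gamma$. Let $G$ be the maximum of $U_A(m)-\phi(A)R(m)$ over all $A\subseteq P$ and $0\le m\le N$. We claim that it is attained only when $A=\emptyset$.

Suppose it is attained at $(A,m)$ with $A\ne\emptyset$. Let $l\le m$ be the last index at which $A$ does not trail; no set trails at $0$. There are two cases.

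In the first case, $u_i(l)\le\Delta$ for some $i\in A$. Then $U_A(l)\le U_{A-i}(l)+W\Delta$, and $\phi(A-i)\le\phi(A)-1$.

In the second case, $u_i(l)\le u_j(l)+\Delta$ for some $i\in A$ and $j\in P\setminus A$. With $\alpha=w_j/(w_i+w_j)$, we have
\begin{align*}
\alpha U_{A-i}(l)+(1-\alpha)U_{A+j}(l)&=U_A(l)-\alpha w_i\big(u_i(l)-u_j(l)\big)\ge U_A(l)-W\Delta,\\
\alpha\phi(A-i)+(1-\alpha)\phi(A+j)&=\phi(A)-w_iw_j/\omega^2\le\phi(A)-1.
\end{align*}

In both cases, the definition of $G$ gives $U_A(l)\le G+(\phi(A)-1)R(l)+W\Delta$. Since $U_A(m)=G+\phi(A)R(m)$,
\[
U_A(m)-U_A(l)\ge R(l)-\phi(A)\delta(m-l)-W\Delta>H+\delta(N-l)-\Gamma\delta(m-l).
\]
This is false if $l=m$, and it contradicts the hypothesis if $l<m$. The claim follows, so $G=0$. Hence $w_iu_i(N)\le\phi(\{i\})R\le2Ww_iR/\omega^2$. Let $R$ decrease to $H+W\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Let $Y_A(m)=\sum_{i\in A}w_is_i(m)$. This is the sum of $q_i$ over the tests of $A$ performed on item $m$. For disjoint $A$ and $B$, the values of $(Y_A-X_A)+(\rho_{A|B}-\E\rho_{A|B})$ on successive items form a noise sequence. We define $\nu$ using all these sequences. By Lemma~\ref{lem:rank}, for $l\le m\le N$,
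\begin{align}
\sum_{l<u\le m}Y_A(u)&\ge(m-l)\,b(A)-\nu_N(N-l),\label{eq:low}\\
\sum_{l<u\le m}Y_A(u)&\le(m-l)\,\E\rho_{A|B}+\nu_N(N-l).\label{eq:up}
\end{align}
Here~\eqref{eq:up} requires that, on each item in the sum, no test of $A$ starts until $B$ is settled.

Put $\Delta=4n/\min_ir_i$. We will apply Lemma~\ref{lem:barrier} with $u_i(m)=T_i(m)-h(m)$, for several sets $P$ and reference sequences $h$ satisfying $h(0)=0$ and $h(m)\ge a_m$. If $A$ trails at $m$, then $T_i(m)=T_i(m-1)+s_i(m)$ for $i\in A$. Also, by Lemma~\ref{lem:timing}, no test of $A$ starts on item $m$ until $P\setminus A$ is settled. So if $A$ trails at $l+1,\ldots,m$, then~\eqref{eq:up} gives
\begin{equation}\label{eq:drift}
U_A(m)-U_A(l)\le(m-l)\,\E\rho_{A|P\setminus A}-w(A)\big(h(m)-h(l)\big)+\nu_N(N-l).
\end{equation}
By Lemma~\ref{lem:timing}(a), we also have $S_N\le\max_iT_i(N)+\Delta$.

\medskip\noindent
(a) Let $Q$ be a bottleneck. In any schedule, $w(Q)S_N\ge\sum_{m\le N}Y_Q(m)$, and $\E Y_Q(m)=\E X_Q(m)\ge b(Q)$. This gives the lower bound.

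For the upper bound, take $P=V$ and $h(m)=m/F^*$. By~\eqref{eq:cut} and~\eqref{eq:drift}, Lemma~\ref{lem:barrier} applies with $\delta=0$ and $H=\nu_N$. Thus
\begin{equation}\label{eq:all}
T_i(N)\le N/F^*+O(1+\nu_N)\qquad\text{for all }i\in V,
\end{equation}
and $\E\nu_N=O(\sqrt N)$ by Lemma~\ref{lem:noise}.

\medskip\noindent
(b) Let $Q$ be the bottleneck. We first show that no processor is far behind the average of $Q$. Take $P=V$ and
\[
h(m)=\frac1{w(Q)}\sum_{i\in Q}w_iT_i(m)=\frac1{w(Q)}\sum_{u\le m}Y_Q(u).
\]
Then $U_Q$ is identically $0$, so $Q$ never trails. By uniqueness, there is $\gamma>0$ such that $b(A)-w(A)/F^*\le-\gamma$ for every other nonempty $A$. Applying~\eqref{eq:low} to $Q$, we see that for these sets the right side of~\eqref{eq:drift} is at most $-\gamma(m-l)+M\nu_N(N-l)$, where $M=1+w(V)/w(Q)$. So Lemma~\ref{lem:barrier} applies with $\delta=\min\{1,\gamma/\Gamma\}$ and $H=\max_t(M\nu_N(t)-\delta t)$. By Lemma~\ref{lem:noise}, $\E S_N\le\E h(N)+O(1)$.

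By Lemma~\ref{lem:rank},
\[
\E h(N)=\frac1{w(Q)}\sum_{m\le N}\E X_Q(m)\le\frac N{F^*}+\frac n{w(Q)}\sum_{m\ge1}\Pr[\text{item $m$ is not $Q$-last}].
\]
It remains to show that the series converges. If $Q=V$, all its terms vanish, so assume $Q\ne V$. By~\eqref{eq:low}, the weighted average of $T_i(m)$ over $Q$ is at least $m/F^*-O(\nu_m)$. Together with~\eqref{eq:all}, this gives
\[
T_i(m)\ge m/F^*-O(1+\nu_m)\qquad\text{for all }i\in Q.
\]
Now take $P=V\setminus Q$. For nonempty $A\subseteq P$, uniqueness of the bottleneck gives
\[
\E\rho_{A|P\setminus A}=b(Q\cup A)-b(Q)<w(A)/F^*.
\]
So there is $\beta\in(0,1/F^*)$ with $\E\rho_{A|P\setminus A}\le\beta w(A)$ for all these sets. Apply Lemma~\ref{lem:barrier} to the first $m$ items, with the linear reference sequence of slope $\beta$, $\delta=0$ and $H=\nu_m$. It gives
\[
T_j(m)\le\beta m+O(1+\nu_m)\qquad\text{for all }j\notin Q.
\]
By Lemma~\ref{lem:timing}, item $m$ is therefore $Q$-last unless $1+\nu_m$ exceeds a fixed positive multiple of $m$. By Lemma~\ref{lem:noise}, this has probability $O(m^{-2})$.

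\medskip\noindent
(c) Take $P=V$ and $h(m)=m/\lambda$. Every nonempty $A$ has $b(A)-w(A)/\lambda\le-\varepsilon\omega/F^*$. By~\eqref{eq:drift}, Lemma~\ref{lem:barrier} applies with $\delta=\varepsilon\min\{1,\omega/(\Gamma F^*)\}$ and $H=\max_t(\nu_N(t)-\delta t)$. By Lemma~\ref{lem:noise}, $\E H=O(1/\varepsilon)$.
\end{proof}

\paragraph{Examples.}
Consider the \textsf{CMT}$(2)$ instance of~\cite{HOS} with $p=(\frac12,\frac12,\frac12,\frac34)$ and $r=(12,12,10,10)$. Here $w(V)=39/2$ and $b(V)=3/2$, and every proper subset has $w(A)/b(A)\ge27/2$. So $F^*=13$. With regular timing, \oldest\ finishes $N$ waiting items in expected time $N/13+O(1)$.

Routes fixed in advance cannot in general match this bound. Let $n=2$, $k=1$, $p_1=p_2=1/2$ and $r_1=r_2=1$. The bottleneck is unique, and $F^*=4/3$. Suppose each item's order is chosen independently of all outcomes. Then $L_1(N)+L_2(N)$ has mean $3N/2$. Given the orders, $L_1(N)-L_2(N)$ is a constant plus a binomial variable with parameters $N$ and $1/2$. Hence $\E S_N\ge\E\max_iL_i(N)=3N/4+\Omega(\sqrt N)$.

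\section{The Problems for Which \oldest\ Is Optimal}

By Theorem~\ref{thm:eff}, \oldest\ is optimal for all rates and timings if and only if $\eta(f,p)=1$. We now turn this into a condition on pairs of tests.

Let $i\ne j$ be unassigned in a record $\sigma$. The outcome $x_i=a$ {\em spares} $j$ at $\sigma$ if $j$ is needed at $\sigma$ and is settled once this outcome is added. In that case $i$ is needed at $\sigma$, and the other value of $x_i$ does not spare $j$. Let $\kappa_\sigma(i,j)\in\{0,p_i,q_i\}$ be the probability that the outcome of $i$ spares $j$ at $\sigma$. Let $D$ be the digraph on $V$ with an arc $i\to j$ if $\kappa_\sigma(i,j)>0$ for some $\sigma$. We call $f$ {\em irreducible} if $D$ is strongly connected.

\begin{thm}\label{thm:balance}
We have $\eta(f,p)=1$ if and only if there are weights $y_i>0$ and an ordered partition of $V$ into layers such that
\begin{enumerate}
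\item[(1)] no arc of $D$ goes from a layer to an earlier layer, and
\item[(2)] $y_j\,\kappa_\sigma(i,j)=y_i\,\kappa_\sigma(j,i)$ whenever $i$ and $j$ are unassigned tests of the same layer and $\sigma$ assigns all tests outside that layer.
\end{enumerate}
\end{thm}

\begin{proof}
Suppose $i$ and $j$ are both needed at $\sigma$. Performing $i$, and then $j$ if it is still needed, has expected cost $c_i+c_j-c_j\kappa_\sigma(i,j)$. The opposite order leaves the same remaining function. The two orders cost the same exactly when
\begin{equation}\label{eq:swap}
c_j\,\kappa_\sigma(i,j)=c_i\,\kappa_\sigma(j,i).
\end{equation}

Assume (1) and (2). Given $A$, let $Q$ be the earliest layer that meets $A$. Let $c=y$ on $A\cap Q$ and $c=0$ elsewhere. Consider a record $\sigma$ at which all tests outside $A$ are settled. We claim that~\eqref{eq:swap} holds for any two needed tests $i,j$. Both lie in $A$. If at least one lies in a layer after $Q$, both sides vanish, by (1) and the choice of $c$. Suppose both lie in $Q$. Each unassigned test outside $Q$ is unnecessary or belongs to a later layer. Assigning such tests arbitrarily changes neither $\kappa_\sigma(i,j)$ nor $\kappa_\sigma(j,i)$, so the claim follows from (2).

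By induction on the number of needed tests, all continuations from $\sigma$ have the same expected cost. Indeed, by the induction hypothesis, one that begins with $i$ may be assumed to continue with $j$ if $j$ is still needed, and vice versa. Then~\eqref{eq:swap} applies. The function that remains after the tests outside $A$ are settled does not depend on the strategy. Hence $\overline C_A(c)=C(c)$, and $\eta=1$.

Conversely, assume $\eta=1$. Take as layers the strongly connected components of $D$, in topological order, so that (1) holds. For a layer $Q$, choose a nonzero $c\ge0$ supported on $Q$ under which all $Q$-last strategies cost the same. Let $\sigma$ assign all tests outside $Q$, and let $i,j\in Q$ be unassigned. If either is unnecessary, both sides of~\eqref{eq:swap} vanish.

Otherwise, consider a strategy that begins with the tests assigned by $\sigma$, taking those outside $Q$ first and skipping unnecessary ones. It is $Q$-last, and with positive probability it reaches a record whose remaining function is $f_\sigma$. From there it may handle $i$ and $j$ in either order, and then follow a strategy that depends only on the remaining function. Both choices cost the same, so~\eqref{eq:swap} holds.

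It remains to show that $c>0$ on $Q$, so that we can take $y=c$ there. Let $i\to j$ be an arc within $Q$. A record witnessing it can be extended to all tests other than $i$ and $j$ while keeping $j$ needed, and the extension still witnesses the arc. By~\eqref{eq:swap}, $c_j>0$ implies $c_i>0$. Since $Q$ is strongly connected and $c\ne0$, we are done.
\end{proof}

For example, finding the lowest-numbered failed test satisfies the condition with singleton layers. Every symmetric function satisfies it when all $p_i$ are equal, with one layer and equal weights. If there is only one layer and the probabilities are arbitrary, the condition forces a matroid.

\begin{thm}\label{thm:converse}
Let $f$ be irreducible. Then $\eta(f,p)=1$ for all $p\in(0,1)^n$ if and only if $f$ is matroidal after negating some of its variables.
\end{thm}

\begin{proof}
One direction is Theorem~\ref{thm:matroid}. For the other, choose $p$ with algebraically independent coordinates. In Theorem~\ref{thm:balance} there can be only one layer, so (2) holds at every record. Thus sparing is symmetric: if a value $a$ of $x_i$ spares $j$ at $\sigma$, then some value $a'$ of $x_j$ spares $i$ at $\sigma$, and
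\begin{equation}\label{eq:ratio}
y_i/y_j=\Pr[x_i=a]\,/\,\Pr[x_j=a'].
\end{equation}
We may therefore regard $D$ as a connected undirected graph.

We claim that $D$ has no cut vertex. Suppose $i$ has neighbors $j$ and $j'$ in different components $B$ and $B'$ of $D-i$. Whether a test in $B$ is needed depends only on the part of the record in $B\cup\{i\}$, since no other test can spare it. The same holds for $B'$. So $i$ can spare $j$ at a record contained in $B$. By symmetry, adding a value of $x_j$ gives a record $\sigma$, contained in $B$, at which $i$ is unnecessary. Similarly, $i$ can spare $j'$ at a record $\sigma'$ contained in $B'$, and hence also at $\sigma\cup\sigma'$. But $i$ is unnecessary at $\sigma\cup\sigma'$, so it cannot spare anything there. This proves the claim.

Next, suppose that $x_i=0$ spares $j$ at some record and $x_i=1$ spares $j'$ at some record, where possibly $j=j'$. Multiply~\eqref{eq:ratio} along a path from $j$ to $j'$ in $D-i$. This expresses $y_j/y_{j'}$ as a rational function of the probabilities other than $p_i$. Applying~\eqref{eq:ratio} to the pairs $i,j$ and $i,j'$ then expresses $p_i/q_i$ in the same way, contradicting algebraic independence. So each test has at most one value that ever spares another test. Negate variables so that this value is $0$.

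Now whether an unassigned test is needed depends only on the failures in the record, because adding passes spares nothing. For $B\subseteq V$, let $\cl(B)$ be the set of tests settled at the record that assigns $0$ to $B$ and nothing else. This operator is extensive and monotone. It is idempotent, because assigning unnecessary tests does not change the remaining function. Finally, suppose $j\in\cl(B+i)\setminus\cl(B)$ and $j\ne i$. Then $x_i=0$ spares $j$ at that record, so $x_j=0$ spares $i$, and $i\in\cl(B+j)$. These are the closure axioms of a matroid.
\end{proof}

\section{The \textsf{SMT}$(k)$ Problem}

In standard testing, the number of failures observed depends on the strategy. However, a suitable combination of the expected numbers of failures and passes varies by at most a constant factor.

\begin{thm}\label{thm:standard}
For standard \kofn{} testing, $\eta(f,p)\ge1/2-1/e$ for all $n$, $k$ and $p$. If $1<k<n$, then $\eta(f,p)=1$ if and only if all $p_i$ are equal. The infimum of $\eta(f,p)$ over all $n$, $k$ and $p$ is at most $1/3$.
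\end{thm}

\begin{proof}
Fix $A$, and condition on the event that the outcomes outside $A$ do not determine $f$. On other items, an $A$-last strategy performs no test of $A$. Let $K=k-|Z\setminus A|$ and $K'=|A|+1-K$. Both are positive, and testing stops after $K$ failures or $K'$ passes in $A$. Let $\mu=\E K$ and $\mu'=\E K'$, and assume by symmetry that $\mu\le\mu'$.

Put $c_i=q_i/\mu+p_i/\mu'$ for $i\in A$. The expected cost of an $A$-last strategy is the expected number of failures it sees in $A$ divided by $\mu$, plus the expected number of passes divided by $\mu'$. This is at most $2$, and it is at least
\[
\E\min\Big\{\frac K\mu,\frac{K'}{\mu'}\Big\}=1-\Big(\frac1\mu+\frac1{\mu'}\Big)\E(K-\mu)^+\ge1-\frac2\mu\,\E(K-\mu)^+.
\]
A sum of independent Bernoulli variables has a log-concave distribution, and conditioning on an interval preserves this. So $K$ has a nondecreasing hazard rate, and $\E[K-t\mid K>t]\le\mu$ for all $t\ge0$ with $\Pr[K>t]>0$. The function $\psi(t)=\E(K-t)^+$ therefore satisfies $\psi(0)=\mu$ and $\psi'(t)=-\Pr[K>t]\le-\psi(t)/\mu$ almost everywhere. Hence $\psi(\mu)\le\mu/e$, and $\eta\ge(1-2/e)/2$.

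Now let $1<k<n$, and consider records that assign all tests except $i$ and $j$. With $k-1$ failures, $\kappa_\sigma(i,j)=q_i$ and $\kappa_\sigma(j,i)=q_j$. With $k-2$ failures, these values are $p_i$ and $p_j$. So $f$ is irreducible, and the condition of Theorem~\ref{thm:balance} requires $q_i/q_j=y_i/y_j=p_i/p_j$, that is, $p_i=p_j$. Conversely, if all $p_i$ are equal, then equal weights satisfy the condition.

For the last statement, let $A$ consist of $h$ tests with $p_i$ close to $0$ and $h$ tests with $p_i$ close to $1$. Add $2M$ tests with $p_i=1/2$, and let $k=M+h$. As $M\to\infty$, the variable $K$ becomes uniform on $\{1,\ldots,2h\}$. In the limit of the probabilities, the verdict comes from $K$ tests of the first group if $K\le h$, and from $K'$ tests of the second group otherwise. A strategy that tests only the deciding group, in random order, performs each test of $A$ with conditional probability $1/4+O(1/h)$. A strategy that first exhausts the other group performs each with conditional probability $3/4+O(1/h)$. So in this limit $C(c)/\overline C_A(c)\le1/3+O(1/h)$, uniformly over all $c$ supported on $A$.
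\end{proof}

\begin{thebibliography}{99}

\bibitem{AKK} E.~Anshelevich, D.~Kempe, and J.~Kleinberg. Stability of load balancing algorithms in dynamic adversarial systems. {\em SIAM Journal on Computing}, 37(5), 2008.

\bibitem{AH} R.~Avnur and J.~M. Hellerstein. Eddies: Continuously adaptive query processing. In {\em SIGMOD}, 2000.

\bibitem{Bra} M.~Bramson. Stability of earliest-due-date, first-served queueing networks. {\em Queueing Systems}, 39, 2001.

\bibitem{CDHW} A.~Condon, A.~Deshpande, L.~Hellerstein, and N.~Wu. Algorithms for distributional and adversarial pipelined filter ordering problems. {\em ACM Transactions on Algorithms}, 5(2), 2009.

\bibitem{DH} A.~Deshpande and L.~Hellerstein. Parallel pipelined filter ordering with precedence constraints. {\em ACM Transactions on Algorithms}, 8(4), 2012.

\bibitem{DW} A.~Dimakis and J.~Walrand. Sufficient conditions for stability of longest-queue-first scheduling: Second-order properties using fluid limits. {\em Advances in Applied Probability}, 38(2), 2006.

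\bibitem{HL} L.~Hellerstein and T.~Lidbetter. A game theoretic approach to a problem in polymatroid maximization. arXiv:2104.10236, 2021.

\bibitem{HOS} L.~Hellerstein, \"O.~\"Ozkan, and L.~Sellie. Max-throughput for (conservative) $k$-of-$n$ testing. arXiv:1109.3401, 2011.

\bibitem{HPS} L.~Hellerstein, B.~M. Plank, and K.~Schewior. Approximating matroid basis testing for partition matroids using budget-in-expectation. arXiv:2601.06723, 2026.

\bibitem{HBK} I-H. Hou, V.~Borkar, and P.~R. Kumar. A theory of QoS for wireless. In {\em INFOCOM}, 2009.

\bibitem{JLS} C.~Joo, X.~Lin, and N.~B. Shroff. Greedy maximal matching: Performance limits for arbitrary network graphs under the node-exclusive interference model. {\em IEEE Transactions on Automatic Control}, 54(12), 2009.

\bibitem{Kod} M.~S. Kodialam. The throughput of sequential testing. In {\em IPCO}, 2001.

\bibitem{LPRY} Z.~Liu, S.~Parthasarathy, A.~Ranganathan, and H.~Yang. A generic flow algorithm for shared filter ordering problems. In {\em PODS}, 2008.

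\bibitem{SB} Semi-bandit learning for $k$-of-$n$ sequential testing. arXiv:2612.22510, 2026.

\bibitem{TE} L.~Tassiulas and A.~Ephremides. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. {\em IEEE Transactions on Automatic Control}, 37(12), 1992.

\bibitem{Tho} M.~Thorup. Fully-dynamic min-cut. {\em Combinatorica}, 27(1), 2007.

\bibitem{Unl} T.~\"Unl\"uyurt. Sequential testing problem: A follow-up review. arXiv:2511.15742, 2025.

\bibitem{Val} L.~G. Valiant. The complexity of enumeration and reliability problems. {\em SIAM Journal on Computing}, 8(3), 1979.

\end{thebibliography}

\end{document}
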